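# What does weight decay control when the activation is smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions a two-layer network of unbounded width can approximate with a bounded sum of squared weights, when the activation is tanh, logistic, erf, softplus, SiLU or GELU. We compute the minimal norm exactly, in every input dimension $d$. It is finite only for an affine function plus a countable sum of units, and it charges every distinct unit a fixed price, however small its output weight. Weight decay therefore limits the effective number of parameters. Consequently, with $N$ samples and no limit on the width, it achieves squared error $O((\log N/N)^{2s/(2s+d)})$ on Sobolev and Hölder classes of every smoothness $s>0$. In one dimension it is also locally adaptive, with near-minimax rates on the bounded variation classes of every order at least two.

## 1 Introduction

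A network that is wide enough to fit any labels needs something other than its size to choose a predictor, and in practice this is often weight decay. To understand the choice, we would like to know the *representation cost* of a function: the smallest sum of squared weights with which networks of arbitrary width can approximate it.

Savarese et al. (2019) computed this cost for univariate two-layer ReLU networks, and found it to be essentially $\int|f''|$. The theory now covers multivariate inputs (Ongie et al., 2020), power activations with a matching penalty (Parhi and Nowak, 2020), and deep ReLU networks (Ongie and Parhi, 2026). These analyses rely on homogeneity of the activation. Homogeneity allows scale to move between layers, which turns weight decay into an $\ell_1$ penalty in the two-layer case (Neyshabur et al., 2014).

The classical sigmoids and the smooth rectifiers of current architectures are not homogeneous. They do have function space theories, but these are built on weighted $\ell_1$ norms in place of weight decay (e.g. Barron, 1993; Lu and Zhang, 2026). To our knowledge, the cost induced by weight decay itself has not been determined for any of them.

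A statistical question depends on the answer. Can weight decay alone, in one standard architecture, give near-optimal rates at every level of smoothness? For two-layer ReLU networks, such guarantees stop at smoothness $(d+3)/2$ (Yang and Zhou, 2024). Zhang and Wang (2023) asked whether weight decay can also adapt to smoothness that varies over the domain. Their positive answer uses a parallel architecture whose depth must grow. Appendix A compares these results with ours.

We address both questions. For tanh, Theorem 3.1 says that a function of finite cost has a unique expansion with a linear part $\langle v,x\rangle$ and countably many distinct units $A_u\tanh(\langle w_u,x\rangle+b_u)$, and that its cost is

$$
\|v\|+\sum_u\ \min_{k\in\{1,2,\dots\}}\frac12\left(\frac{A_u^2}{k}+k\|w_u\|^2\right).
$$

The proof follows the plan of Savarese et al.: differentiate twice, read the weights off the second derivative, and optimize over the freedom that remains.

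If $k$ could be any positive real, each summand would be the familiar $\ell_1$ term $|A_u|\|w_u\|$. Since $k$ is an integer, each is also at least $\|w_u\|^2/2$. In Section 4 we deduce that networks of cost $B$ have about $B^{d/(d+2)}$ effective parameters, whatever their width. In Section 5 we show that these parameters can be used at the optimal approximation rate, and in Section 6 we obtain the learning rates.

## 2 Infinite Width Networks with Smooth Activations

Inputs lie in the closed unit ball $\mathbb B\subset\mathbb R^d$. For any width $k$, a network and its cost are

$$
h_\theta(x)=a_0+\sum_{i=1}^k a_i\,\sigma(\langle w_i,x\rangle+b_i),
\qquad
C(\theta)=\frac12\sum_{i=1}^k\left(a_i^2+\|w_i\|^2\right).
$$

As in Savarese et al. (2019), biases are free. The representation cost of $f:\mathbb B\to\mathbb R$ is

$$
\overline R(f)=\lim_{\epsilon\to0}\ \inf\left\{C(\theta):\|h_\theta-f\|_{L_\infty(\mathbb B)}\le\epsilon\right\}.
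$$

The letter $c$ denotes positive constants that may change from line to line. They depend only on $\sigma$, $d$ and, later, on the fixed parameters of the function class and input distribution.

Let $\sigma\in C^2(\mathbb R)$, and write $\kappa=\sigma''$ and $\hat\kappa(\xi)=\int\kappa(z)e^{-i\xi z}dz$. We assume:

- **(A1)** $|\kappa(z)|\le ce^{-|z|/c}$.
- **(A2)** $\log|\hat\kappa(\xi)|=-(\tau+o(1))|\xi|^\gamma$ as $|\xi|\to\infty$, for some $\tau>0$ and $\gamma\ge1$.
- **(A3)** Either $\sigma(z)+\sigma(-z)$ is constant (a *sigmoid*), or $\sigma(z)-\sigma(-z)=z$ (a *rectifier*).

The usual smooth activations qualify:

| $\sigma$ | type | $\hat\kappa(\xi)$ | $\gamma$ |
|---|---|---|---|
| tanh | sigmoid | $i\pi\xi^2/\sinh(\pi\xi/2)$ | 1 |
| logistic | sigmoid | $i\pi\xi^2/\sinh(\pi\xi)$ | 1 |
| erf | sigmoid | $2i\xi e^{-\xi^2/4}$ | 2 |
| softplus | rectifier | $\pi\xi/\sinh(\pi\xi)$ | 1 |
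| SiLU | rectifier | $\pi^2\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ | 1 |
| GELU | rectifier | $(1+\xi^2)e^{-\xi^2/2}$ | 2 |

By (A1), $\Lambda=\sup|\sigma'|$ is finite and the limits $\sigma'(\pm\infty)$ exist. A rectifier has $\Lambda\ge\sigma'(0)=1/2$.

Although a unit can no longer be rescaled, it can be duplicated. By Cauchy–Schwarz, the cheapest way for $k$ copies of a unit to carry total output weight $A$ is to share it equally. If $\|w\|=r>0$, the least cost is therefore

$$
Q(A,r)=\min_{k\in\{1,2,\dots\}}\frac12\left(\frac{A^2}{k}+kr^2\right)\quad(A\ne0),
\qquad Q(0,r)=0.
$$

Taking $k=\lceil|A|/r\rceil$ for the upper bound, we get for $A\neq0$

$$
\max\left(|A|r,\ r^2/2\right)\le Q(A,r)\le|A|r+r^2/2. \tag{1}
$$

In the same way, a unit with $\|w\|\le W$ and output weight $a$ can be replaced by

$$
\lceil|a|/W\rceil\ \text{ copies, of total cost at most }\ |a|W+W^2/2. \tag{2}
$$

## 3 The Representation Cost

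Let $\rho(z)=\sigma(z)-\sigma(0)$ for a sigmoid and $\rho(z)=\sigma(z)-\sigma(0)-z/2$ for a rectifier. Then $\rho$ is odd in the first case and even in the second. To count each pair $\pm(w,b)$ once, let $\mathcal U$ be the set of $u=(w_u,b_u)$ such that $w_u\ne0$ and the first nonzero coordinate of $w_u$ is positive. An *expansion* of $f$ is an identity on $\mathbb B$ of the form

$$
f(x)=f(0)+\langle v,x\rangle+\sum_{u\in S}A_u\left[\rho(\langle w_u,x\rangle+b_u)-\rho(b_u)\right], \tag{3}
$$

where $S\subset\mathcal U$ is at most countable, every $A_u\neq0$, and $\sum_{u\in S}(|A_u|\|w_u\|+\|w_u\|^2)<\infty$. The series converges uniformly because $\rho$ is Lipschitz.

**Theorem 3.1.** *A function $f:\mathbb B\to\mathbb R$ has $\overline R(f)<\infty$ if and only if it has an expansion, and the expansion is then unique. For a sigmoid,*

$$
\overline R(f)=\frac{\|v\|}{\Lambda}+\sum_{u\in S}Q(A_u,\|w_u\|). \tag{4}
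$$

*For a rectifier,*

$$
\overline R(f)=\min\left\{\frac1\Lambda\Big\|v-\frac12\sum_{u\in S}(A_u^+-A_u^-)w_u\Big\|+\sum_{u\in S}\Big(Q(A_u^+,\|w_u\|)+Q(A_u^-,\|w_u\|)\Big)\right\}, \tag{5}
$$

*where the minimum is over real splittings $A_u=A_u^++A_u^-$ for which the last sum is finite.*

*Proof.* We identify the limits of bounded-cost networks, show that the function determines their weights up to duplication and orientation, and then optimize over those choices.

**Limits of networks.** Call

$$
f(x)=f(0)+\langle v_0,x\rangle+\sum_{i\ge1}g_i(x),
\qquad g_i(x)=a_i\left[\sigma(\langle w_i,x\rangle+b_i)-\sigma(b_i)\right], \tag{6}
$$

a *countable network*. Its cost is $\|v_0\|/\Lambda+\sum_ie_i$, where $e_i=(a_i^2+\|w_i\|^2)/2$. We claim that $\overline R(f)$ is the least such cost, and that the least cost is attained when finite. On $\mathbb B$ we have

$$
|g_i(x)|\le\Lambda e_i,
\qquad
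|g_i(x)-a_i\sigma'(b_i)\langle w_i,x\rangle|\le c\,e_i\|w_i\|. \tag{7}
$$

Suppose (6) has finite cost. By (7), truncations of the series converge uniformly. To produce a linear term $v_0\ne0$, pick $b$ with $\sigma'(b)\neq0$ and set $t^2=\|v_0\|/(k|\sigma'(b)|)$. Take $k$ copies of the unit with $a=t\operatorname{sign}\sigma'(b)$, $w=tv_0/\|v_0\|$ and bias $b$. Up to a constant they compute $\langle v_0,x\rangle+O(k^{-1/2})$, at cost $\|v_0\|/|\sigma'(b)|$. Letting $k\to\infty$ and then $|\sigma'(b)|\to\Lambda$ shows that $\overline R(f)$ is at most the cost of (6).

Conversely, let $h_{\theta^n}\to f$ uniformly with $C(\theta^n)\to\overline R(f)<\infty$. Order the units of each network by decreasing $e_i^n$ and pad with zero units, so that $e_i^n=O(1/i)$ uniformly in $n$. Along a diagonal subsequence, for every $i$,

$$
a_i^n\to a_i,\qquad w_i^n\to w_i,\qquad b_i^n\to b_i\in[-\infty,\infty].
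$$

If $b_i$ is finite, $g_i^n$ converges to the function $g_i$ in (6). Otherwise it converges to the linear function $g_i(x)=a_i\sigma'(b_i)\langle w_i,x\rangle$, whose slope has norm at most $\Lambda e_i$.

By (7), the tail $\sum_{i>k}g_i^n$ is within $O(k^{-1/2})$ of a linear function whose slope has norm at most $\Lambda\sum_{i>k}e_i^n$. A limit point $v_k$ of these slopes satisfies

$$
f(x)=f(0)+\sum_{i\le k}g_i(x)+\langle v_k,x\rangle+O(k^{-1/2}),
\qquad
\frac{\|v_k\|}{\Lambda}+\sum_{i\le k}e_i\le\overline R(f).
$$

Let $k\to\infty$ along a subsequence on which $v_k$ converges, and move the units with infinite bias into the linear term. This gives a countable network of cost at most $\overline R(f)$, and proves the claim.

**Reading off the weights.** The difference of two expansions of $f$ is an expansion of zero. For uniqueness it is thus enough to rule out an expansion of zero with $S\neq\emptyset$.

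Avoiding countably many hyperplanes, choose a unit vector $e$ such that all $r_u=\langle w_u,e\rangle$ are nonzero, and $|r_u|=|r_{u'}|$ only if $w_u=w_{u'}$. Set $x=te$ and differentiate (3) twice. The differentiated series converge uniformly, so

$$
F(t):=\sum_{u\in S}A_ur_u^2\,\kappa(r_ut+b_u)=0\qquad\text{for }|t|<1.
$$

This series converges uniformly on $\mathbb R$ and in $L_1(\mathbb R)$, and

$$
\hat F(\xi)=\sum_{u\in S}A_u|r_u|\,e^{i\xi b_u/r_u}\,\hat\kappa(\xi/r_u). \tag{8}
$$

The $r_u$ are bounded, so by (A2) $\hat F$ decays exponentially. Hence $F$ is real analytic on $\mathbb R$. It follows that $F$, and with it (8), vanishes identically.

Since $\sum r_u^2<\infty$, the largest $|r_u|$ is attained on a finite set $S_*$. The units of $S_*$ share the same $w_u$, so they have a common value $r_u=r$ and distinct biases. All other units have $|r_u|\le q|r|$ for some $q<1$. By (A2),

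$$
\sup_{u\notin S_*}\frac{|\hat\kappa(\xi/r_u)|}{|\hat\kappa(\xi/r)|}\to0\qquad\text{as }\xi\to\infty.
$$

Divide (8) by $|r|\hat\kappa(\xi/r)$ and use $\sum|A_u||r_u|<\infty$. We find that $P(\xi)=\sum_{u\in S_*}A_ue^{i\xi b_u/r}$ tends to zero. But its frequencies are distinct, so the mean of $|P|^2$ over $[0,X]$ tends to $\sum_{S_*}A_u^2>0$ as $X\to\infty$. This contradiction proves uniqueness.

**Optimizing what remains.** Take a countable network of finite cost for $f$, and discard units with $w_i=0$. For $u\in\mathcal U$, let $A_u^\pm$ be the total output weight of the finitely many units with $(w_i,b_i)=\pm u$. These units cost at least $Q(A_u^+,\|w_u\|)+Q(A_u^-,\|w_u\|)$, and equality can be achieved.

For a sigmoid, negating $(a_i,w_i,b_i)$ leaves $g_i$ unchanged, so we may assume $A_u^-=0$. By (1), grouping the terms gives an expansion, with $A_u=A_u^+$ and $v=v_0$. Conversely, an expansion gives a countable network whose cost is the right side of (4), which is finite by (1). Uniqueness now yields (4).

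For a rectifier, $\sigma(\pm z)=\sigma(0)+\rho(z)\pm z/2$. Grouping gives an expansion with

$$
A_u=A_u^++A_u^-,\qquad v=v_0+\frac12\sum_{u\in\mathcal U}(A_u^+-A_u^-)w_u,
$$

where $A_u=0$ outside $S$. A group with $u\notin S$ computes the linear function $A_u^+\langle w_u,x\rangle$ and costs at least $2|A_u^+|\|w_u\|$. As $\Lambda\ge1/2$, moving all such groups into $v_0$ does not increase the cost. The cost is then at least the expression in (5) for this splitting. Conversely, every admissible splitting gives a countable network with exactly that cost, and $A_u^-=0$ is admissible by (1). This yields (5). ∎

**Corollary 3.2.** *(a) For $d=1$, each of $|x|$, $x^2$ and $\sin x$ has infinite cost.*

*(b) Consider a finite sigmoid network in which all $a_i$ and $w_i$ are nonzero and no two $(w_i,b_i)$ agree up to sign. Then $C(\theta)=\overline R(h_\theta)$ if and only if $a_i^2\le2\|w_i\|^2$ for every $i$.*

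*Proof.* For (a), the argument around (8) shows that a function of finite cost is twice differentiable, with $f''$ extending to an integrable real analytic function on $\mathbb R$. For (b), use (4) and note that $k=1$ attains $Q(A,r)$ exactly when $A^2\le2r^2$. ∎

Unlike the ReLU cost, $\overline R$ is neither convex nor homogeneous. For tanh and $d=1$, for example, $\overline R(t\tanh)=(1+t^2)/2$ when $0<|t|\le\sqrt2$, while $\overline R(0)=0$.

## 4 An Interpretation in Terms of Counting Parameters

A budget $B$ buys at most $2B/W^2$ units with $\|w\|>W$. It buys any number of flatter units, but together these are close to a polynomial of low degree. Polynomial approximation of smooth units is a familiar tool (e.g. Livni et al., 2014). We need a version whose errors can be summed using only $C(\theta)$.

**Lemma 4.1.** *Let $W>0$, $\ell\ge1$ and $\delta=e^{-\ell}$. There are real polynomials $p_b$ of degree at most $c(W\ell^{1/\gamma}+\ell)$, depending continuously on $b\in\mathbb R$, such that $|\sigma(b+t)-p_b(t)|\le\delta t^2$ for $|t|\le W$.*

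*Proof.* By (A2), $\int_{|\xi|>\Omega}|\hat\kappa|\le\delta$ for $\Omega=c\ell^{1/\gamma}$. In the formula

$$
\kappa(b+t)=\frac1{2\pi}\int\hat\kappa(\xi)e^{i\xi b}e^{i\xi t}\,d\xi,
$$

keep only $|\xi|\le\Omega$, and replace $e^{i\xi t}$ by its Taylor polynomial of degree $D-1$. The Taylor error is at most $(W\Omega)^D/D!$, which is at most $e^{-D}$ when $D\ge e^2W\Omega$. With $D=\lceil e^2W\Omega+\ell+c\rceil$ we obtain a real polynomial within $\delta$ of $\kappa(b+t)$. Integrate twice in $t$, with initial values $\sigma(b)$ and $\sigma'(b)$. ∎

Let $T$ denote clipping to $[-1,1]$. For $B\ge1$ and $0<\epsilon\le1/e$, define

$$
H(B,\epsilon)=\ell\left[(B\ell^{2/\gamma})^{d/(d+2)}+\ell^d\right],\qquad\ell=\log(B/\epsilon).
$$

**Theorem 4.2.** *The class $\{Th_\theta:C(\theta)\le B\}$, over all widths, has an $\epsilon$-net in $L_\infty(\mathbb B)$ consisting of at most $\exp(cH(B,\epsilon))$ functions with values in $[-1,1]$.*

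*Proof.* All $|a_i|$ and $\|w_i\|$ are at most $\sqrt{2B}$, and $h_\theta$ is $\Lambda B$-Lipschitz. We can therefore adjust $a_0$ so that $|h_\theta(0)|\le1+\Lambda B$, without changing $Th_\theta$. Set

$$
\delta=\frac{\epsilon}{4B^{3/2}},\qquad W=(B\ell^{-d/\gamma})^{1/(d+2)},\qquad M=(B\ell^{2/\gamma})^{d/(d+2)}.
$$

Then $\log(1/\delta)\le c\ell$ and $B/W^2=(W\ell^{1/\gamma})^d=M$. By (A1), $|\kappa|\le\delta$ outside $[-z_0,z_0]$ for some $z_0\le c\ell$. Call a unit *sharp* if $\|w_i\|>W$ and $|b_i|\le\sqrt{2B}+z_0$. There are at most $2M$ sharp units.

Every other unit is within $\delta|a_i|\|w_i\|^2$ of a polynomial in $x$ of degree at most $c(W\ell^{1/\gamma}+\ell)$. For small $w_i$ this is Lemma 4.1, and for large $b_i$ it is the first-order Taylor approximation. These errors sum to at most $\delta B\sqrt{2B}\le\epsilon/2$.

Thus $h_\theta$ is within $\epsilon/2$ of the sum of its sharp units and a polynomial from a fixed space of dimension at most $c(M+\ell^d)$. The parameters of the sharp units, and hence the sup norm of the polynomial, are at most $(B/\epsilon)^c$. Round the $d+2$ parameters of each sharp unit to a grid of mesh $(\epsilon/B)^{c}$, fine enough to change their sum by at most $\epsilon/4$. Cover the polynomials to accuracy $\epsilon/4$ using the volume bound. Each parameter and each dimension contributes at most $c\ell$ to the logarithm of the size of the net. Finally, clip the net. ∎

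For comparison, the $L_2$ metric entropy of the ReLU variation ball of radius $B$ has order $(B/\epsilon)^{2d/(d+3)}$ (Siegel and Xu, 2024). In Theorem 4.2 the accuracy enters only through its logarithm, as in a parametric model.

## 5 Approximating Functions of Any Smoothness

By Corollary 3.2, even simple targets need a cost that grows as the error shrinks. We now bound that growth.

Let $\mathcal B^s_p(K)$ consist of the restrictions to $\mathbb B$ of sums $f=\sum_{j\ge0}f_j$ of real functions with $\|f_j\|_{L_p(\mathbb R^d)}\le K2^{-js}$. Here $\hat f_0$ is supported in $\|\xi\|\le2$, and $\hat f_j$ in $2^{j-1}\le\|\xi\|\le2^{j+1}$ for $j\ge1$. These are the balls of the Besov space $B^s_{p,\infty}$. The case $p=2$ contains the Sobolev and Hölder balls of order $s$. For $d=1$, $p=1$ and integer $s$, it contains the balls of $BV^s$, the functions whose $(s-1)$th derivative has bounded variation.

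**Theorem 5.1.** *Let $f\in\mathcal B_p^s(K)$ and $m\ge3$. In each of the following cases there is a network with $\|h_\theta-f\|_{L_2(\mathbb B)}\le cm^{-s}$.*

*(a) If $p=2$ and $s>0$, it has at most $cm^d$ units and $C(\theta)\le cm^{d+2}(\log m)^{-2/\gamma}$.*

*(b) If $d=1$, $1\le p<2$ and $s>3(1/p-1/2)$, it has at most $cm\log m$ units and $C(\theta)\le cm^3\log m$.*

We use two tools. The first is a bump made of three units:

$$
\varphi_\eta(z)=\sigma(z+\eta)-2\sigma(z)+\sigma(z-\eta).
$$

Since the ReLU is a Green's function of the second derivative, $\varphi_\eta$ is the convolution of $\kappa$ with the ReLU tent $[\eta-|z|]_+$. Hence, uniformly in $0<\eta\le1$,

$$
|\varphi_\eta(z)|\le ce^{-|z|/c},\qquad\hat\varphi_\eta(\xi)=\hat\kappa(\xi)\,\frac{4\sin^2(\eta\xi/2)}{\xi^2}. \tag{9}
$$

The second is Carathéodory's theorem, used as in Rosset et al. (2007). Suppose $u\mapsto P_u$ is continuous from a compact set into a space of dimension $n$, and $\alpha$ is a signed measure with total variation $\|\alpha\|_1$. Then

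$$
\int P_u\,d\alpha(u)=\sum_{i=1}^{n+1}a_iP_{u_i}\quad\text{for some }u_i,a_i\text{ with }\sum_i|a_i|\le\|\alpha\|_1. \tag{10}
$$

*Proof of Theorem 5.1.* We may assume that $m$ is large, since otherwise the zero network suffices. We prove (a) here and (b) in Appendix B.

Let $g=\sum_{2^{j+1}\le m}f_j$, so that $\|f-g\|_{L_2(\mathbb B)}\le cm^{-s}$. From now on we use only that $\|g\|_{L_2(\mathbb R^d)}\le c$ and that $\hat g$ is supported in $\|\xi\|\le m$. In particular, $\|\hat g\|_1\le cm^{d/2}$. Set

$$
\omega=\left(\frac{\log m}{8\tau}\right)^{1/\gamma},\qquad W=\frac m\omega,\qquad\varphi=\varphi_{\pi/\omega}.
$$

By (9) and (A2), $|\hat\varphi(\omega)|=m^{-1/8+o(1)}\ge m^{-1/4}$. We have $\int\varphi(z+b)e^{-i\omega b}db=\hat\varphi(\omega)e^{i\omega z}$, so Fourier inversion gives

$$
g(x)=\frac1{(2\pi)^d}\int_{\|\xi\|\le m}\int_{\mathbb R}\operatorname{Re}\left[\frac{\hat g(\xi)e^{-i\omega b}}{\hat\varphi(\omega)}\right]\varphi\left(\langle\xi/\omega,x\rangle+b\right)db\,d\xi.
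$$

Representations of this kind go back to Irie and Miyake (1988). By (9), restricting to $|b|\le2W$ changes the right side on $\mathbb B$ by at most $cm^{d/2+1/4}e^{-W/c}\le cm^{-s}$. What remains is $\int\sigma(\langle w,x\rangle+b)\,d\alpha(w,b)$, where $\alpha$ has compact support within $\|w\|\le W$ and

$$
\|\alpha\|_1\le cWm^{d/2+1/4}.
$$

Every distinct unit must be paid for, so we now reduce their number. Apply Lemma 4.1 with $\delta=m^{-s-d-4}$. The polynomials $x\mapsto p_b(\langle w,x\rangle)$ have degree at most $cm$, and so lie in a space of dimension at most $cm^d$. Applying (10) to them replaces $\alpha$ by at most $cm^d$ atoms. This changes the function by at most $2\delta W^2\|\alpha\|_1\le cm^{-s}$.

Finally, duplicate the units as in (2). The resulting network has at most $cm^d+\|\alpha\|_1/W\le cm^d$ units, and

$$
C(\theta)\le W\|\alpha\|_1+cm^dW^2\le cm^dW^2\le cm^{d+2}(\log m)^{-2/\gamma}.\qquad∎
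$$

At the budget in (a), with $\epsilon=m^{-s}$, Theorem 4.2 gives entropy $O(m^d\log m)$. A Hölder ball already has $L_2$ entropy of order $m^d$ at any fixed multiple of this accuracy. So in this regime Theorem 4.2 is tight up to one logarithm, and the exponent $d+2$ in (a) cannot be reduced.

## 6 Learning with Weight Decay

Let $(x_n,y_n)_{n=1}^N$ be i.i.d. in $\mathbb B\times[-1,1]$, with $N\ge3$. Write $f(x)=\mathbb E[y\mid x]$ and $\mathcal E(g)=\mathbb E_x(g(x)-f(x))^2$. Let $\hat\theta$ be any measurable choice of network whose objective is within $1/N$ of

$$
\inf_\theta\ \frac1N\sum_{n=1}^N\left(h_\theta(x_n)-y_n\right)^2+\lambda\,C(\theta), \tag{11}
$$

where the infimum is over all widths. The predictor is $f_N=Th_{\hat\theta}$.

**Theorem 6.1.** *There is a constant $c_0=c_0(\sigma,d)$ such that, for every $B\ge1$ and every $\lambda\ge c_0H(B,1/N)/(NB)$,*

$$
\mathbb E\,\mathcal E(f_N)\le2\inf_{C(\theta)\le B}\mathcal E(h_\theta)+3\lambda B+\frac2N.
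$$

The proof is in Appendix C.

**Corollary 6.2.** *Suppose $x$ has a bounded density. For a choice of $\lambda$ depending only on $N$, $\sigma$, $d$ and the function class, the following bounds hold uniformly over the class.*

*(a) If $f\in\mathcal B^s_2(K)$, with any $d\ge1$ and $s>0$, then*
$$\mathbb E\,\mathcal E(f_N)\le c\,(\log N/N)^{2s/(2s+d)}.$$

*(b) If $f\in\mathcal B^s_p(K)$, with $d=1$, $1\le p<2$ and $s>3(1/p-1/2)$, then*
$$\mathbb E\,\mathcal E(f_N)\le c\,(\log^2N/N)^{2s/(2s+1)}.$$
*This includes $BV^s$ for every integer $s\ge2$.*

*(c) If $\overline R(f)\le K$, then $\mathbb E\,\mathcal E(f_N)\le c\,(\log N)^{d+1}/N$.*

*Proof.* The risk is at most $4$, so we may assume that $N$ is large. Take $\lambda=c_0H/(NB)$ with $H=H(B,1/N)$.

For (a), let $m=(N/\log N)^{1/(2s+d)}$ and let $B$ be the budget of Theorem 5.1(a). Then $H\le cm^d\log N$. For (b), let $m=(N/\log^2N)^{1/(2s+1)}$ and use the budget of Theorem 5.1(b). Since $\gamma\ge1$, we have $H\le cm\log^2N$. In both cases Theorem 6.1 bounds the risk by $c(m^{-2s}+H/N)\le cm^{-2s}$.

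For (c), let $B=K+1$. The infimum in Theorem 6.1 is then zero, and $H\le c(\log N)^{d+1}$. ∎

Up to the logarithms, (a) and (b) are the minimax rates (Stone, 1982; Donoho and Johnstone, 1998). The classes in (b) are standard tests of local adaptivity, because linear estimators are polynomially suboptimal on them (Donoho and Johnstone, 1998).

The smoothness need not be known. Any $\lambda$ between the value above and twice that value gives the same rate. Thus $O(\log N)$ dyadic candidates suffice, and by (12) below, choosing among them on half the sample changes only the constants. Nor must the width be infinite. The comparison networks in (a) and (b) have $o(N)$ units, so the same bounds hold when (11) is restricted to any width $k\ge N$.

## 7 Discussion

With a homogeneous activation, weight decay is a convex penalty in function space, and a budget can be spread over a continuum of sharp units. With the smooth activations considered here, each sharp unit has a minimum price. Weight decay then selects a number of parameters, and so it need not commit to an order of smoothness.

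The exact cost and the Sobolev rates hold in all dimensions, but our local adaptivity result is univariate and leaves out $BV^1$. The threshold in Theorem 5.1(b) cannot be lowered. To see this, write $\nu=1/p-1/2$. By Lemma 4.1, a network of cost $cm^3\log m$ is within any fixed negative power of $m$ of a polynomial of degree $D=m^{3/2+o(1)}$. The Kolmogorov $D$-width of $\mathcal B^s_p(K)$ in $L_2$ has order $D^{-(s-\nu)}$, which is polynomially larger than $m^{-s}$ when $\nu<s<3\nu$. We have not proved a corresponding lower bound for the estimator at every $\lambda$.

Our guarantees concern near-global minimizers in fixed dimension, and say nothing about finding them. It also remains to determine the cost for deeper smooth networks, where sharp features can be built by composing flat ones.

## Appendix

### A Relationship to Earlier Analyses

Sussmann (1992) showed that a finite tanh network is determined by its function up to the obvious symmetries, and Fefferman (1994) treated generic deep networks. The uniqueness step of Theorem 3.1 is a statement of this type for countably many units. It depends on the condition $\sum\|w_u\|^2<\infty$, which weight decay supplies and which isolates the sharpest units.

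For two-layer ReLU networks with norm control, Parhi and Nowak (2023) obtain near-minimax rates on the associated variation space. Yang and Zhou (2024) obtain them on Hölder classes with $s<(d+3)/2$. Higher-order splines arise from power activations (Parhi and Nowak, 2020), but the activation and the penalty then change with the order. In Corollary 6.2 both are fixed.

Zhang and Wang (2023) use ordinary weight decay on parallel deep ReLU networks, an architecture of the kind studied in the appendix of Savarese et al. (2019). They cover more Besov classes than Corollary 6.2(b), including multivariate ones, but their exponent reaches the minimax value only as the depth tends to infinity. We reach it with one hidden layer.

Smooth activations are known to exploit all orders of smoothness when capacity is measured by *size*. Mhaskar (1996) obtains error $k^{-s/d}$ with $k$ units, without a useful bound on the weights. Liu et al. (2026) obtain near-minimax estimation with networks of constant depth whose width is tuned to the sample size. Here the width is unrestricted and the only control is $C(\theta)$. This works because the same power of the budget appears in Theorems 4.2 and 5.1.

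### B Proof of Theorem 5.1(b)

We keep the largest local pieces at each scale, as in nonlinear wavelet approximation (DeVore, 1998). Here, however, a piece at scale $2^{-j}$ costs about $4^j$.

Let $\nu=1/p-1/2$, and fix $q$ with $2<q<s/\nu-1$. Nikolskii's inequality for band-limited functions gives $\|f_j\|_2\le c2^{j\nu}\|f_j\|_p\le c2^{-j(s-\nu)}$. Hence $g=\sum_{2^{j+1}\le m}f_j$ has bounded $L_2$ norm. The proof of (a) approximates it within $cm^{-s}$, using $cm$ units and cost $cm^3$. It remains to treat the levels with $t_j:=2^j/m>1/2$.

**Representation.** By (A2), we can fix $\omega_0\ge1$ such that $\hat\kappa(\xi)\ne0$ for $|\xi|\ge\omega_0/2$. Let $\varphi=\varphi_{1/\omega_0}$. By (9), $\hat\varphi$ is smooth, and it is nonzero on $\omega_0/2\le|\xi|\le5\omega_0$. So there is a real Schwartz function $\psi$ with $\hat\psi\hat\varphi=1$ on $\omega_0\le|\xi|\le4\omega_0$. With $W_j=2^{j-1}/\omega_0$ and $\alpha_j=\psi*f_j(\cdot/W_j)$, we have

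$$
f_j(x)=\int\varphi(W_jx-b)\,\alpha_j(b)\,db,\qquad\|\alpha_j\|_p\le c2^{j(1/p-s)}.
$$

For $n\in\mathbb Z$, let $\mu_{j,n}=\int_n^{n+1}|\alpha_j|$. Hölder's inequality gives $\|\mu_j\|_{\ell_p}\le\|\alpha_j\|_p$. In particular, $\mu_{j,n}\le cW_j$.

**Selection.** Keep the $k_j=\lfloor mt_j^{-q}\rfloor$ intervals of largest mass. Every discarded mass is at most $(k_j+1)^{-1/p}\|\mu_j\|_{\ell_p}$, so the discarded masses have $\ell_2$ norm at most $(k_j+1)^{-\nu}\|\mu_j\|_{\ell_p}$.

By (9), the discarded part of $f_j$ is bounded pointwise by $c\sum_{n\text{ discarded}}\mu_{j,n}e^{-|W_jx-n|/c}$. By Cauchy–Schwarz, its $L_2$ norm is at most

$$
cW_j^{-1/2}(k_j+1)^{-\nu}2^{j(1/p-s)}\le c\,m^{-s}\,t_j^{-(s-\nu-q\nu)}.
$$

Since $s-\nu-q\nu>0$, these errors sum over $j$ to at most $cm^{-s}$.

**Discretization.** Let $\delta=m^{-s-2}$ and consider a kept interval $[n,n+1]$. For each $x$, Lemma 4.1 with $W=1$ shows that $b\mapsto\varphi(W_jx-b)$ is within $4\delta$, on this interval, of a polynomial of degree at most $D=\lceil c\log m\rceil$. Apply (10) to the moments $(1,b,\dots,b^D)$. This replaces $\alpha_j$ on the interval by $O(\log m)$ atoms of total variation at most $\mu_{j,n}$, with uniform error at most $8\delta\mu_{j,n}$. The total of these errors is at most

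$$
c\delta\sum_jk_j2^j\le c\delta m^2=cm^{-s}.
$$

Each atom consists of three units with input weight $W_j$. By (2) and $\mu_{j,n}\le cW_j$, a kept interval needs $O(\log m)$ units and costs at most $c4^j\log m$. There are $\sum_jk_j\le cm$ kept intervals, and their total cost is at most

$$
c\log m\sum_jk_j4^j\le c\,m^3\log m\sum_jt_j^{2-q}\le c\,m^3\log m.\qquad∎
$$

### C Proof of Theorem 6.1

The argument is complexity regularization in the manner of Barron (1991), applied to the nets of Theorem 4.2.

For a function $g$, let $Z=(g(x)-y)^2-(f(x)-y)^2$, and let $\mathcal E_N(g)$ be its sample mean. Then $\mathbb EZ=\mathcal E(g)$. If $|g|\le1$, then also $|Z|\le4$ and $\mathbb EZ^2\le16\,\mathcal E(g)$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{-Z/32}\le e^{-\mathcal E(g)/64}$. By independence,

$$
\mathbb E\exp\left(\frac N{64}\big(\mathcal E(g)-2\mathcal E_N(g)\big)\right)\le1. \tag{12}
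$$

Write $H=H(B,1/N)\ge1$. For $j\ge0$, let $G_j$ be the $1/N$-net given by Theorem 4.2 for budget $2^jB$. Since $\log(2^jBN)\le(1+j)\log(BN)$,

$$
\log|G_j|\le c\,2^{jd/(d+2)}(1+j)^{d+3}H\le c\,2^jH.
$$

Define

$$
U=\sup_{j\ge0}\ \max_{g\in G_j}\left[\frac N{64}\big(\mathcal E(g)-2\mathcal E_N(g)\big)-\log\left(2^{j+1}|G_j|\right)\right].
$$

Summing (12) over all $j$ and $g$ gives $\mathbb Ee^U\le1$, and so $\mathbb EU\le0$.

Given $\theta$, take the least $j\ge0$ with $C(\theta)\le2^jB$, so that $2^j\le1+2C(\theta)/B$. Replacing $Th_\theta$ by the nearest element of $G_j$ changes each of $\mathcal E$ and $\mathcal E_N$ by at most $4/N$. Also $\mathcal E_N(Th_\theta)\le\mathcal E_N(h_\theta)$, because $|y|\le1$. Hence, for a suitable $c_0$ and all $\theta$ simultaneously,

$$
\begin{aligned}
\mathcal E(Th_\theta)&\le2\mathcal E_N(h_\theta)+\frac{c_0H}{N}\left(1+\frac{2C(\theta)}B\right)+\frac{64U}N\\
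&\le2\big(\mathcal E_N(h_\theta)+\lambda C(\theta)\big)+\lambda B+\frac{64U}N.
\end{aligned}
$$

Apply this to $\hat\theta$. By (11), for any fixed $\theta$ with $C(\theta)\le B$,

$$
\mathcal E_N(h_{\hat\theta})+\lambda C(\hat\theta)\le\mathcal E_N(h_\theta)+\lambda B+\frac1N.
$$

Taking expectations, and then the infimum over $\theta$, proves the theorem. ∎
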